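# Coverage Error Optimal Honest Confidence Intervals for Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval that is honest over a Hölder class cannot shrink at a faster rate when the regression function is smoother than assumed, but its coverage can become more accurate. We determine by how much. We consider all intervals, randomized or not, for a regression function or one of its derivatives at a point that have nominal level above one half, are asymptotically honest over a given Hölder class with $q>2$ error moments, and have length at most $K$ times the minimax rate. The best worst-case coverage error over a smoother subclass is, up to logarithmic factors, an even integer power $\Psi_n^{2j}$ of the scaled bias $\Psi_n$. The integer $j$ depends on neither the extra smoothness nor the number of moments. It jumps when $K$ crosses thresholds $K_0\le K_1\le\cdots$, and the result holds for every $K>K_0$ that is not a threshold. One randomized interval, which uses only the constants of the base class, attains the optimal rate over all smoother subclasses at once. We also find the exact asymptotic growth of $K_j$. Over moderately smoother classes, the coverage error rate of robust bias correction at a mean squared error optimal bandwidth corresponds to $j=1$.

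## 1. Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent draws from a distribution $F$ obeying the heteroskedastic regression model
$$
Y=\mu(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=v(X).
$$
We want a confidence interval for $\theta_F=\mu^{(\nu)}(0)$, where $\nu\ge0$ and the evaluation point $0$ is an interior or a boundary point.

Two standards are used to judge such an interval. The first is *honesty* (Li, 1989): coverage should be asymptotically at least $1-\alpha$, uniformly over a class $\mathscr F$ in which $\mu$ has Hölder smoothness $\beta$. Honest intervals can have length of the minimax order $n^{-r}$, where $r=(\beta-\nu)/(2\beta+1)$, but the usual ones overcover whenever the bias is below its worst case (Donoho, 1994; Armstrong and Kolesár, 2018, 2020).

The second standard is *coverage error*, the distance between actual and nominal coverage. Building on Hall and Jing (1995), Calonico, Cattaneo and Farrell (2022, henceforth CCF) rank intervals by their worst-case coverage error. They find that robust bias correction (RBC; Calonico, Cattaneo and Titiunik, 2014; Calonico, Cattaneo and Farrell, 2018) is best among Wald-type local polynomial intervals, because it converts smoothness beyond $\beta$ into more accurate coverage. At length $n^{-r}$, however, the RBC interval is not honest over $\mathscr F$.

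Extra smoothness cannot improve the rate at which an honest interval shrinks (Low, 1997; Cai and Low, 2004). The analysis of CCF suggests a different adaptation question. *Among all honest intervals of a given length, how accurate can coverage be when $\mu$ has more smoothness than was assumed, and must the amount be known?*

We answer this question for lengths of minimax order. Let $h\asymp n^{-1/(2\beta+1)}$ be the mean squared error (MSE) optimal bandwidth for $\mathscr F$, and suppose the errors have $q>2$ moments. For smoothness $\zeta>\beta$, put
$$
\Psi_n=h^{\min\{\zeta-\beta,\ (q-2)\beta\}}\ \asymp\ \sqrt{nh}\,h^{\zeta}+(nh)^{1-q/2}. \tag{1}
$$
The first term is the scaled smoothing bias that appears in the expansions of CCF. The second is the scaled bias from truncating the outcomes.

Take $\alpha<1/2$ and allow randomized intervals. Theorem 1 gives constants $K_0\le K_1\le\cdots$ with the following property. If the normalized length $K$ lies strictly between $K_j$ and $K_{j+1}$, then the smallest worst-case coverage error of an honest interval over the smoother class is
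$$
\Psi_n^{2j},\quad\text{up to a power of }\log n. \tag{2}
$$

This has three consequences. First, the optimal exponent is quantized. Lengthening the interval does not improve it until a threshold is crossed, and only even integer powers occur.

Second, adaptation is free once honesty is imposed. The same $j$ and the same interval serve every $\zeta>\beta$. The interval needs the constants that define $\mathscr F$, but it needs neither Cramér's condition nor continuity of the design density or of $v$.

Third, accuracy has an exact asymptotic price in length. Theorem 2 shows that $K_j\sim\omega\,(4j)^r$ as $j\to\infty$, where $\omega$ is an optimal recovery constant. Thus any polynomial rate can be bought with a constant factor in length. No honest interval of minimax order has coverage error smaller than every power of $n$ (Corollary 2).

The closest earlier result is Corollary 2 of CCF. It optimizes over Wald-type intervals, uses a bandwidth matched to the smoothness, and gives rates slower than $1/n$. Cavaliere, Gonçalves, Nielsen and Zanelli (2025) shorten RBC intervals while keeping first-order validity, and Freeman (2026) studies the local power of honest intervals. We know of no earlier characterization of the best coverage error that honest intervals can have over smoother classes.

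The proofs borrow several tools.

- The passage to a Gaussian limit follows van der Vaart (1991), with the renormalization of Donoho and Low (1992). Hirano and Porter (2012) use smoothness of Gaussian expectations in a limit experiment to prove impossibility results.
- Hiding a shift behind a rare outlier goes back to Bahadur and Savage (1956).
- Removing low-degree components by a uniformly small correction is the approximate resilience idea of Dachman-Soled, Feldman, Tan, Wan and Wimmer (2015).
- In place of Edgeworth expansions we use the product that appears in McLeish's (1974) proof of the martingale central limit theorem.
- The constant $4$ in Theorem 2 rests on an inequality of the type studied by Mhaskar and Saff (1984).

Section 2 defines the classes of distributions and intervals. Section 3 gives the minimax rates, Section 4 describes the optimal interval, and Section 5 concludes. All proofs are in the supplement that follows the references.

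## 2. Model Assumptions and Interval Estimators

Let $\mathcal X=[-1,1]$ and $\mathcal U=\mathbb R$ in the interior case. Let $\mathcal X=[0,1]$ and $\mathcal U=[0,\infty)$ in the boundary case. Write $\beta=S+s$, with $S\ge\nu$ an integer and $s\in(0,1]$, and set
$$
[g]_\beta=\sup_{x\ne x'}\frac{|g^{(S)}(x)-g^{(S)}(x')|}{|x-x'|^{s}}.
$$
The seminorm $[g]_\zeta$ is defined in the same way. Throughout, $\alpha\in(0,1/2)$ is fixed.

**Assumption 1.** Fix $q>2$, $\sigma>0$, $L>0$, $c\in(0,1/2]$ and $C>\max\{L,\ \sigma^q\,\mathbb E|N(0,1)|^q\}$. The class $\mathscr F$ consists of all $F$ for which the following hold on $\mathcal X$.

1. $X$ has a density that is at least $c$.
2. $v(x)\le\sigma^2$ and $\mathbb E[|\varepsilon|^q\mid X=x]\le C$.
3. $|\mu|\le C$ and $[\mu]_\beta\le L$.

For $\zeta>\beta$ and any radius $L'>0$, the smoother subclass is $\mathscr F_\zeta=\{F\in\mathscr F:[\mu]_\zeta\le L'\}$. The bandwidth and the unit of length are
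$$
h=\Big(\frac{\sigma^2}{cL^2n}\Big)^{1/(2\beta+1)},\qquad \ell_n=Lh^{\beta-\nu}\asymp n^{-r}.
$$

An interval estimator is a convex, possibly empty, subset of $\mathbb R$ that depends measurably on the data and on independent randomization. A sequence $I=(I_n)$ is *honest* if
$$
\liminf_{n\to\infty}\ \inf_{F\in\mathscr F}\mathbb P_F[\theta_F\in I_n]\ge1-\alpha .
$$
Let $\mathscr I_K$ be the class of honest sequences with $\sup_{F\in\mathscr F}\mathbb P_F[\,|I_n|>K\ell_n]\to0$. No other structure is imposed. We measure accuracy by
$$
\mathrm{CE}_n(I,\zeta)=\sup_{F\in\mathscr F_\zeta}\big|\mathbb P_F[\theta_F\in I_n]-(1-\alpha)\big|.
$$

## 3. Minimax Coverage Error Decay Rates

The thresholds come from a Gaussian problem that does not involve $n$. Let $\mathbb Q_f$ be the law of $dZ=f\,du+dW$ on $\mathcal U$, where $W$ is a Wiener process. Write $\|f\|$ for the $L^2(\mathcal U)$ norm and $\theta(f)=f^{(\nu)}(0)$. A *rule* $J$ is a randomized interval based on $Z$.

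When $\beta$ is an integer, the $\beta$-th derivative of a smooth function remains visible at scale $h$. To allow for this, set $\mathcal A=(-1,1)$ and $w_a(u)=au^\beta/\beta!$ if $s=1$. Set $\mathcal A=\{0\}$ and $w_0=0$ if $s<1$. Let $\mathcal H_a$ be the set of $f$ with bounded support and $[f+w_a]_\beta\le1$. We call a rule

- *$a$-honest* if $\mathbb Q_f[\theta(f)\in J]\ge1-\alpha$ for all $f\in\mathcal H_a$;
- *flat of order $k$* if $\mathbb Q_{tf}[0\in J]=1-\alpha+O(t^k)$ as $t\to0$, for each $f\in L^2(\mathcal U)$.

For $j=0,1,2,\dots$, define
$$
K_j=\inf\{K:\ \text{for each }a\in\mathcal A,\text{ some }a\text{-honest rule with }|J|\le K\text{ is flat of order }2j\}.
$$
These numbers depend only on $\beta$, $\nu$, $\alpha$ and the type of evaluation point.

**Theorem 1.** *Let Assumption 1 hold, let $j\ge0$ be an integer, and let $\Psi_n$ be as in (1).*

*(i) If $K<K_{j+1}$, then every $I\in\mathscr I_K$ satisfies, for all $\zeta>\beta$ and $L'>0$,*
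$$
\liminf_{n\to\infty}\ \Psi_n^{-2j}\,\mathrm{CE}_n(I,\zeta)>0 .
$$
*If $K<K_0$, then $\mathscr I_K$ is empty.*

*(ii) If $K>K_j$, there is a randomized $I\in\mathscr I_K$ and a constant $A$ such that, for all $\zeta>\beta$ and $L'>0$,*
$$
\mathrm{CE}_n(I,\zeta)=O\big(\Psi_n^{2j}\log^An\big).
$$

The two parts together give the minimax exponent.

**Corollary 1.** *If $K_j<K<K_{j+1}$, then for all $\zeta>\beta$ and $L'>0$,*
$$
\min_{I\in\mathscr I_K}\ \limsup_{n\to\infty}\frac{\log\mathrm{CE}_n(I,\zeta)}{\log n}=-\frac{2j\,\min\{\zeta-\beta,\ (q-2)\beta\}}{2\beta+1},
$$
*and a single sequence attains the minimum for all $(\zeta,L')$.*

The quantization has a simple source. At scale $h$, the members of $\mathscr F_\zeta$ lie within order $\Psi_n$ of a polynomial, and coverage is an analytic function of the local perturbation. Its error is therefore governed by the first Taylor term that does not vanish. Honesty makes the polynomial a local minimum of coverage, so this term has even degree. The length restricts how many terms can vanish.

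### 3.1. Length Details

Let
$$
\omega=\sup\{|\theta(f)|:\ a\in\mathcal A,\ f\in\mathcal H_a,\ \|f\|\le1\}.
$$

**Theorem 2.** *We have $0<K_0\le K_1\le\cdots$, each $K_j$ is finite, $0<\omega<\infty$, and*
$$
\lim_{j\to\infty}\frac{K_j}{(4j)^r}=\omega .
$$

The limit does not depend on $\alpha$. For a Lipschitz function at an interior point ($\beta=1$, $\nu=0$), the extremal $f$ is a symmetric triangle, so $\omega=(3/2)^{1/3}$ and $K_j\sim(6j)^{1/3}$.

Theorem 2 shows that the thresholds have no finite accumulation point and that infinitely many of the inequalities $K_j\le K_{j+1}$ are strict. We do not claim that all of them are. The argument also covers intervals whose length is merely of the right order in probability.

**Corollary 2.** *Let $I$ be honest, with $|I_n|/\ell_n$ bounded in probability uniformly over $\mathscr F$. Then there is an integer $j$ such that $\liminf_n\Psi_n^{-2j}\,\mathrm{CE}_n(I,\zeta)>0$ for all $\zeta>\beta$ and $L'>0$.*

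### 3.2. Comparison with Robust Bias Correction

Consider the RBC interval with a bandwidth of order $h$ and a sufficiently high polynomial order. Under their assumptions, CCF bound its coverage error by a multiple of $nh^{1+2\zeta}+(nh)^{-1}$. For $\zeta\le2\beta$ and $q\ge3$ this is of order $\Psi_n^2$, the case $j=1$ of (2). Theorem 1 shows that this rate, up to logarithms, is compatible with honesty when $K>K_1$. It also shows that no honest interval improves on it when $K<K_2$.

For example, let $\beta=2$, $\nu=0$, $\zeta=3$ and $q=8$. Lengths are of order $n^{-2/5}$, and the optimal coverage error is $n^{-2j/5}$ up to logarithms. RBC at the MSE-optimal bandwidth has error of order $n^{-2/5}$, and the minimax rate that CCF give for Wald-type intervals is $n^{-3/4}$. For $K>K_2$, an honest interval is more accurate than both.

## 4. The Optimal Interval

Theorem 1(ii) follows from a bound that holds separately for each distribution. Let $p=\lceil(q-1)\beta\rceil$, $H=\log^4n$, and $f(u)=\mu(hu)/(Lh^\beta)$. Define
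$$
\Delta_n(F)=\inf_{P}\Big\{\sup_{u\in\mathcal U,\,|u|\le H}|f(u)-P(u)|+|\theta(f-P)|\Big\},\qquad
\tau_n=(cnh)^{1-q/2}\log^{4q}n,
$$
where the infimum is over polynomials of degree at most $p$. Thus $\Delta_n(F)$ is the local polynomial approximation error of $\mu$ in standard error units.

**Theorem 3.** *Let Assumption 1 hold and let $K>K_j$. There is a randomized $I\in\mathscr I_K$ with $|I_n|\le K\ell_n$ always, such that for all large $n$ and every $F\in\mathscr F$,*
$$
\big|\mathbb P_F[\theta_F\in I_n]-(1-\alpha)\big|\le\big\{(\Delta_n(F)+\tau_n)\log n\big\}^{2j}.
$$

The construction splits the sample into $M$ blocks. Block $b$ supplies a vector $V_b$ of weighted sums of local polynomial residuals. A flat Gaussian rule is applied to $\sum_bV_b$, and the resulting interval is positioned using a pilot fit at the slightly larger bandwidth $Hh$.

This alone would leave the usual Edgeworth terms. Let $G(v)$ be the Gaussian coverage function when the mean vector is $v$. The expectation of
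$$
\prod_{b=1}^M(1+V_b'\nabla)\,G(0)
$$
depends on $F$ only through $\mathbb E V_b$. A rarely used randomization makes the conditional coverage an affine function of this product. Variance, skewness and all higher cumulants then drop out together.

## 5. Conclusion

For honest intervals of minimax order, the best coverage error over smoother classes is an even power of the scaled bias, up to logarithms and away from the thresholds. The power is set by the length constant, and it can be attained without knowing the smoothness.

The lower bounds cover every interval estimator. The upper bound is an existence result: it uses randomization, the constants of the base class, and a nearly optimal Gaussian rule. Computing $K_1$ and $K_2$, deciding whether all thresholds are distinct, and finding the rate at a threshold remain open.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

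Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32, 1805–1840.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113, 767–779.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28, 2998–3022. arXiv:1808.01398.

Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82, 2295–2326.

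Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. and Zanelli, E. (2025). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.

Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A. and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *Proc. SODA*.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20, 944–970.

Freeman, H. (2026). Local asymptotic power of honest confidence intervals. arXiv:2607.10558.

Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23, 363–375.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.

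Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1001–1008.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 620–628.

Mhaskar, H. N. and Saff, E. B. (1984). Extremal problems for polynomials with exponential weights. *Trans. Amer. Math. Soc.* 285, 203–234.

van der Vaart, A. W. (1991). An asymptotic representation theorem. *Internat. Statist. Rev.* 59, 97–121.

---

# Supplement

Section S.2 proves Theorem 1(i). Section S.3 proves Theorem 3 and Theorem 1(ii). Section S.4 proves Theorem 2 and Corollary 2. Three analytic lemmas are collected in Section S.5.

## S.1. Setup

Dividing $Y$ by $L$, we take $L=1$. We use the local coordinate $u=x/h$ and measure intervals in units of $\ell_n$. The function $f(u)=\mu(hu)/h^\beta$ has $[f]_\beta=[\mu]_\beta$, and the parameter becomes $\theta(f)$. We extend $f$ to $\mathcal U$ by keeping $f^{(S)}$ constant beyond its domain. Put $m=cnh=\sigma^2h^{-2\beta}$.

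Let $P_f$ be the degree $S$ Taylor polynomial of $f$ at $0$. For a polynomial $P$, let $|P|$ be its largest absolute coefficient. We use three standard facts about white noise.

- **(G1)** The total variation distance between $\mathbb Q_f$ and $\mathbb Q_g$ is at most $\|f-g\|$. The same bound holds in finite dimensions and at larger noise levels.
- **(G2)** By randomization, an observation $f\,du+\lambda\,dW$ can be split into independent observations of $f$ with any noise levels $\lambda_i$ such that $\sum_i\lambda_i^{-2}=\lambda^{-2}$.
- **(G3)** Let $\tilde P$ be the degree $S$ weighted least squares fit to a white noise observation, with a fixed smooth weight supported in $[0,1]$. Its coefficients have a fixed finite variance. Their bias for those of $P_f$ is bounded over $[f]_\beta\le2$.

## S.2. Proof of Theorem 1(i)

Let $I$ be honest and fix $a\in\mathcal A$.

### Step (I): A limiting rule

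For bounded $f$ with bounded support, let $\mathbb P_{n,f}$ be the law of the sample in the following model. On $\mathcal X$, the design density equals $c$, the regression function is $w_a+h^\beta f(\cdot/h)$, and the errors are $N(0,\sigma_n^2)$ with $\sigma_n^2=\sigma^2(1-1/\log n)$. Off $\mathcal X$ the law is fixed. If $f\in\mathcal H_a$, this distribution is in $\mathscr F$ for large $n$.

Under $\mathbb P_{n,0}$,
$$
\log\frac{d\mathbb P_{n,f}}{d\mathbb P_{n,0}}=Z_n(f)-\tfrac12\|f\|^2+o_{\mathbb P}(1),\qquad Z_n(f)=\frac{1}{\sigma_n\sqrt m}\sum_{i=1}^nf(X_i/h)\,\varepsilon_i .
$$
For large $n$, $Z_n(f)$ has variance $\|f\|^2$, and these variables converge jointly to white noise.

Encode $I_n$ by its endpoints in $[-\infty,\infty]$ and by the indicator $\mathbf 1\{0\in I_n\}$. An empty interval has both endpoints $+\infty$. Every subsequence has a further subsequence along which this triple converges in law under $\mathbb P_{n,0}$, jointly with $Z_n$ on a countable dense family. The conditional law of the limiting triple given the limiting white noise defines a randomized statistic in the Gaussian model. By $L^2$ approximation and Le Cam's third lemma, the triple converges under each $\mathbb P_{n,f}$ to that statistic under $\mathbb Q_f$.

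Let $J$ be the set of reals between the limiting endpoints, inclusive, with $0$ removed if the limiting indicator is zero. In that case $0$ is not strictly between the endpoints, so $J$ is an interval. If the indicator is one, then $0\in J$. The portmanteau theorem shows that $J$ is $a$-honest and that, along the subsequence,
$$
\mathbb Q_f[0\in J]=\lim\mathbb P_{n,f}[0\in I_n],\qquad \mathbb Q_f[\,|J|>K]\le\liminf\mathbb P_{n,f}[\,|I_n|>K]. \tag{S.1}
$$
If $I\in\mathscr I_K$, then $|J|\le K$ almost surely. Since $a$ was arbitrary, $K\ge K_0$.

### Step (II): Derivatives up to order $2j$ vanish

Suppose that $\mathrm{CE}_n(I,\zeta)=o(\Psi_n^{2j})$ along a subsequence, and construct $J$ along it. Fix a smooth $f$ with bounded support that vanishes near $0$. Put
$$
g_n(t)=\mathbb P_{n,tf}[0\in I_n]-(1-\alpha),\qquad g(t)=\mathbb Q_{tf}[0\in J]-(1-\alpha).
$$
For complex $|t|\le1$, the law of one observation extends analytically to a complex measure of total variation $1+O(h^{2\beta+1})=1+O(1/n)$. So the $g_n$ are analytic and uniformly bounded on the unit disc. By (S.1) and Vitali's theorem, their Taylor coefficients converge to those of $g$.

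We use the following observation twice. Suppose analytic functions are uniformly bounded on the unit disc and are $o(\Psi_n^{2j})$ uniformly on $[0,b\Psi_n]$, for some $b>0$. Their Taylor polynomials of degree $2j$ are then also $o(\Psi_n^{2j})$ there. By equivalence of norms on polynomials of that degree, all coefficients of order at most $2j$ tend to zero.

*Case $\zeta-\beta\le(q-2)\beta$.* The regression function under $\mathbb P_{n,tf}$ has $\zeta$-seminorm $|t|h^{\beta-\zeta}[f]_\zeta$ and $\beta$-seminorm at most $|a|+|t|[f]_\beta$. For small $b$ and $0\le t\le b\Psi_n$, the distribution is therefore in $\mathscr F_\zeta$, and its parameter is $0$. The observation applies to $g_n$.

*Case $\zeta-\beta>(q-2)\beta$.* Fix $A\ge1$ and modify $\mathbb P_{n,tf}$ as follows. Given $X=hu$, replace $Y$ by $w_a(X)-A h^{-\beta}\operatorname{sgn}f(u)$ with probability $\pi$, where
$$
\frac{\pi}{1-\pi}=\frac{t\,|f(u)|\,h^{2\beta}}{A}.
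$$
The regression function becomes exactly $w_a$. The outlier contributes at most $tA|f(u)|$ to the conditional variance and at most $tA^{q-1}|f(u)|\,h^{-(q-2)\beta}$ to the $q$-th moment. Hence there is $b>0$ such that, for large $n$ and $0\le t\le b\Psi_n$, the modified distribution is in $\mathscr F_\zeta$ and has parameter $0$.

Let $\tilde g_n(t)$ be its coverage minus $1-\alpha$. For complex $|t|\le1$, the modification changes the law of one observation by $O(1/(An))$ in total variation. So $\tilde g_n$ is analytic and $|\tilde g_n-g_n|=O(1/A)$ on the disc, with a constant free of $A$. Apply the observation to $\tilde g_n$, use Cauchy's estimates, and let $A\to\infty$.

In both cases $g(t)=O(t^{2j+1})$.

### Step (III): Parity and density

For small real $t$ of either sign, $tf\in\mathcal H_a$ and $\theta(tf)=0$. Honesty gives $g(t)\ge0$. The coefficient of $t^{2j+1}$ must therefore vanish too.

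Each derivative $g^{(k)}(0)$ is the $\mathbb Q_0$-expectation of a bounded variable times a polynomial in $\int f\,dZ$ and $\|f\|^2$. It is thus continuous in $f\in L^2$. Smooth functions with bounded support that vanish near $0$ are dense in $L^2(\mathcal U)$. We have proved:

> **(S.2)** If $I$ is honest and $\liminf_n\Psi_n^{-2j}\,\mathrm{CE}_n(I,\zeta)=0$, then for each $a\in\mathcal A$ there is an $a$-honest rule that is flat of order $2j+2$ and satisfies (S.1) along a subsequence.

For $I\in\mathscr I_K$ this gives $K\ge K_{j+1}$, which proves Theorem 1(i). ∎

## S.3. Proof of Theorem 3 and Theorem 1(ii)

Choose $K'>K_j$ and $1<\lambda_0<\lambda_1<\lambda$ with $\lambda K'<K$. Fix $\eta\in(0,1)$, and choose $\epsilon\in(0,\eta]$ with $9^j\sqrt\epsilon\le\alpha\eta/2$. We build an interval that is honest up to $5\eta$, and let $\eta\to0$ at the end. When $s<1$, every $a$ below is $0$.

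### Step (I): Finite-dimensional Gaussian rules

We claim that there is a vector $e=(e_1,\dots,e_d)'$ of smooth orthonormal functions with bounded support, and for each $a$ a randomized interval $J_a(z)$, $z\in\mathbb R^d$, of length at most $\lambda K'$, with the following properties. Write $\varphi_a(z)=\mathbb P[0\in J_a(z)]$.

- **(R1)** If $[f+w_a]_\beta\le1$, with no restriction on the support of $f$, and $z\sim N(\langle e,f\rangle,\lambda_1^2\mathbf I)$, then $\mathbb P[\theta(f)\in J_a(z)]\ge1-\alpha-2\epsilon$.
- **(R2)** If $|a|\le1$, there is a function $\varphi_a^*$ with $\sup|\varphi_a^*-\varphi_a|\le\alpha\eta/2$ such that $G_a(v):=\mathbb E\,\varphi_a^*(N(v,\lambda_1^2\mathbf I))=1-\alpha+O(|v|^{2j})$.

First let $|a|\le1$. Take a rule of length at most $K'$ that is $(a/\lambda)$-honest and flat of order $2j$, and rescale it by $\lambda$. The result $\bar J_a$ works at noise level $\lambda$ and is flat of order $2j$. It has coverage at least $1-\alpha$ for every $g$ with bounded support and $[g+w_a]_\beta\le\lambda$.

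Suppose we observe $dZ=f\,du+\lambda_1dW$ with $[f+w_a]_\beta\le1$. By (G2), split $Z$ into $Z^1$, with noise level $\lambda$, and an independent $Z^2$. Compute $\tilde P$ from $Z^2$ as in (G3). Choose $B$ so that $|\tilde P-P_f|\le B$ with probability at least $1-\epsilon$ whenever $[f]_\beta\le2$. Set $\check P=\tilde P\,\mathbf 1\{|\tilde P|>B\}$. Then $|\check P-P_f|\le2B$ with probability at least $1-\epsilon$. When $f=0$, we have $\check P=0$ with at least that probability.

Take $\chi$ from Lemma S.1, and with an independent Wiener process $W'$ form
$$
dZ'=\chi\,(dZ^1-\check P\,du)+\lambda\sqrt{1-\chi^2}\,dW' .
$$
Given $Z^2$, this is an observation of $g=\chi(f-\check P)$ at noise level $\lambda$. If $|\check P-P_f|\le2B$, then $[g+w_a]_\beta\le\lambda$.

By the Arzelà–Ascoli theorem, all such $g$, for all $|a|\le1$, lie in one compact subset of $L^2$. So there is an orthogonal projection $\Pi$ onto finitely many smooth functions with $\|g-\Pi g\|\le\epsilon$ on that subset. Replace the part of $Z'$ orthogonal to the range of $\Pi$ by fresh noise, apply $\bar J_a$, and shift the result by $\theta(\check P)$. By (G1), this interval covers $\theta(f)=\theta(g)+\theta(\check P)$ with probability at least $1-\alpha-2\epsilon$.

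The interval uses $Z$ only through its integrals against finitely many smooth functions with bounded support, and these do not depend on $a$. Orthonormalizing them gives $e$, defines $J_a$, and proves (R1).

Let $\varphi_a^\circ$ be the analogue of $\varphi_a$ when $\check P$ is always set to $0$. Under the signal $tf$, that procedure applies $\bar J_a$ to the signal $t\,\Pi(\chi f)$. By flatness, $\varphi_a^\circ-(1-\alpha)$ is orthogonal to all polynomials of degree below $2j$ under $N(0,\lambda_1^2\mathbf I)$. Under the same law, $\mathbb E(\varphi_a-\varphi_a^\circ)^2\le\epsilon$. Lemma S.2(a), applied to $\varphi_a-\varphi_a^\circ$, gives a function $\rho$ with $\sup|\rho|\le9^j\sqrt\epsilon$ such that $\varphi_a^*=\varphi_a-\rho$ satisfies (R2).

For $|a|>1$, set $J_a(z)=J_0(z+\langle e,w_a\rangle)$ and $\varphi_a^*=\varphi_a$. Then (R1) holds because $\theta(w_a)=0$.

Finally, let $\gamma$ be the reciprocal of an integer, so small that
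$$
\lambda K'+2\gamma\le K,\qquad \gamma\,|\langle e,u^\nu\rangle|\le\epsilon,\qquad\text{and, if }s=1,\quad \gamma\,|\langle e,w_1\rangle|\le\epsilon .
$$

### Step (II): The statistics and the interval

All orders below are uniform over $\mathscr F$, with constants that may depend on $\eta$. Call a probability *negligible* if it is $O(n^{-A})$ for every $A$.

Let $U_i=X_i/h$, and let $y_i$ be $Y_i/h^\beta$ clipped at $\pm m/\log^4n$. Clipping does not increase variance. With the moment bound, this gives for $X_i\in\mathcal X$ and large $n$
$$
\mathbb V[y_i\mid X_i]\le m,\qquad |\mathbb E[y_i\mid X_i]-f(U_i)|\le\tau_n .
$$

Partition the window $\{u\in\mathcal U:|u|\le H\}$ into equal cells of width $\delta\asymp m^{-1/3}$. Split the sample into a pilot of size $\lfloor n/\log n\rfloor$ and $M=\lfloor m^{1/3}\rfloor$ blocks of equal size $(1-o(1))n/M$.

Call a subsample of size $n'$ *regular* if every cell holds at least $(1-1/\log n)(n'/n)m\delta$ of its points. By the Chernoff bound, irregularity has negligible probability. Statistics from an irregular subsample are set to zero. For a regular subsample, let $\Lambda$ be the measure that spreads mass $\delta$ equally over the points in each cell.

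Let $\hat P$ be the degree $p$ least squares fit of $y$ with respect to the pilot's $\Lambda$. For block $b$, let $\tilde e_b$ be $e$ minus its $L^2(\Lambda_b)$ projection onto polynomials of degree at most $p$. Define
$$
V_b=\frac1M\int\tilde e_b\,y\,d\Lambda_b,\qquad \Gamma=\sum_{b=1}^MV_bV_b',\qquad v=M\,\mathbb EV_1 .
$$
The $V_b$ are i.i.d. and independent of the pilot.

Let $\bar P$ be the degree $p$ least squares approximation to $f$ on the window under Lebesgue measure. On the window, $f-P_f$ is bounded by $H^\beta$ and has increments at most $H^\beta|u-u'|^{\min\{\beta,1\}}$. It follows that
$$
\text{the coefficient of }u^i\text{ in }\bar P\text{ is }O(H^{\beta-i})=o(1)\quad\text{for }i>\beta. \tag{S.3}
$$
Integrals against $\Lambda$ are averages of Riemann sums with mesh $\delta$. Since $\delta$ is polynomially small and $H$ is logarithmic, replacing $\Lambda$ by Lebesgue measure changes the projections of $e$ and $f-P_f$, and their inner products, by $o(1)$. The polynomial $P_f$ is reproduced exactly under either measure.

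*The pilot.* Each coefficient of $\hat P$ is a $\Lambda$-integral of $y$ against a function of size $O(1/H)$. Given a regular design, its mean is within $o(1)$ of the corresponding coefficient of $\bar P$. Its variance is $O(\log^{-3}n)$ and its summands are $O(\log^{-7}n)$. By Bernstein's inequality,
$$
\mathbb P_F[\,|\hat P-\bar P|>x]\ \text{ is negligible for each fixed }x>0. \tag{S.4}
$$

*The block means.* The projection removed from $e$ is $O(1/H)$ on the window. So $\tilde e_b$ is bounded and $\int|\tilde e_b|\,d\Lambda_b=O(1)$. As $\tilde e_b$ annihilates polynomials of degree at most $p$, the mean of $V_b$ given the design is $O(\Delta_n(F)+\tau_n)/M$. Note that $\Delta_n(F)\le H^\beta$ always. Hence
$$
|v|=O(\Delta_n(F)+\tau_n),\qquad v=\langle e,f-\bar P\rangle+o(1). \tag{S.5}
$$

*The block variances.* Each atom of $\Lambda_b$ has mass at most $(1+o(1))M/m$. Also $\int\tilde e_b\tilde e_b'\,d\Lambda_b\preceq\int ee'\,d\Lambda_b=\mathbf I+o(1)$. Therefore
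$$
M\,\mathbb E[V_1V_1']\preceq(1+o(1))\,\mathbf I. \tag{S.6}
$$
Given the design, $V_b$ has variance $O(1/M)$ and independent summands of size $O(\log^{-4}n)$. By Bernstein's inequality, $|V_b|>\log^{-2}n$ has negligible probability. Moreover, $|V_b|$ is always bounded by a power of $n$. Applying Bernstein's inequality again, to the entries of $V_bV_b'\,\mathbf 1\{|V_b|\le\log^{-2}n\}$, shows that $\Gamma$ is within any fixed distance of $\mathbb E\Gamma$ except with negligible probability. So the event
$$
\mathcal E=\Big\{\max_b|V_b|\le\log^{-2}n,\ \ \Gamma\preceq\lambda_0^2\mathbf I\Big\}
$$
has a negligible complement.

*The interval.* On $\mathcal E$, draw $z\sim N(\sum_bV_b,\ \lambda_1^2\mathbf I-\Gamma)$. Off $\mathcal E$, use covariance $\mathbf I$ instead. If $s=1$, let $\hat a$ be the point of $\gamma\mathbb Z$ nearest to $\hat P^{(\beta)}(0)$. With $k_V$ as in Lemma S.3, define
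$$
T_0=\mathbb E[\varphi_{\hat a}(z)\mid\text{data}],\qquad T=\int\varphi_{\hat a}^*\,k_V,\qquad \pi=1-\alpha+\frac{1-\eta}{\eta}\,(T-T_0),
$$
and clip $\pi$ to $[0,1]$.

For an interval $J$, let $J^\sharp=J\cup[-\gamma,\gamma]$ if $0\in J$, and $J^\sharp=J\setminus[-\gamma,\gamma]$ otherwise. This is again an interval. The procedure has two branches, chosen independently of everything else.

- With probability $1-\eta$, report $\theta(\hat P)+J_{\hat a}(z)^\sharp$.
- With probability $\eta$, report $\theta(\hat P)+[-\gamma,\gamma]$ with conditional probability $\pi$, and the empty set otherwise.

The length is always at most $K$.

### Step (III): Honesty

Take any sequence in $\mathscr F$, and a subsequence along which $\mathbb V[\sum_bV_b]\to\Sigma\preceq\mathbf I$. The bounds of Step (II) give Lindeberg's condition. So $\sum_bV_b-v$ converges in law to $N(0,\Sigma)$, and $\Gamma\to\Sigma$ in probability. The density of $z-v$ therefore converges pointwise to that of $N(0,\lambda_1^2\mathbf I)$. By Scheffé's lemma, the law of $z$ is within $o(1)$ of $N(v,\lambda_1^2\mathbf I)$ in total variation, uniformly over $\mathscr F$.

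Condition on the pilot. Let $f_1=f-\hat P_{\le S}-w_{\hat a}$, where $\hat P_{\le S}$ keeps the terms of degree at most $S$. Then $[f_1+w_{\hat a}]_\beta\le1$, and $t:=\theta(f_1)=\theta(f)-\theta(\hat P)$. By (S.3)–(S.5), $|v-\langle e,f_1\rangle|\le\epsilon+o_{\mathbb P}(1)$.

If $|t|>\gamma$, the first branch covers exactly when $t\in J_{\hat a}(z)$, and we apply (R1) to $f_1$. If $|t|\le\gamma$, it covers exactly when $0\in J_{\hat a}(z)$. We then apply (R1) to $f_1-tu^\nu/\nu!$, which moves $\langle e,f_1\rangle$ by at most $\epsilon$. By (G1), the first branch has coverage at least $1-\alpha-4\epsilon-o(1)$ in either case. Hence
$$
\inf_{F\in\mathscr F}\mathbb P_F[\theta_F\in I_n]\ge1-\alpha-5\eta-o(1). \tag{S.7}
$$

### Step (IV): Coverage error

The bound of Theorem 3 is trivial if $j=0$ or $\Delta_n(F)>1/\log n$, so assume that neither holds. Then $f-\bar P=O(\Delta_n(F))$ on the window, and $\theta(f-\bar P)=o(1)$.

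If $s=1$, the $\beta$-th forward difference of $f$ at $0$ with unit step lies in $[-1,1]$. By (S.3), the same difference of $\bar P$ equals $\bar P^{(\beta)}(0)+o(1)$. Hence $|\bar P^{(\beta)}(0)|\le1+o(1)$.

By (S.4), except with negligible probability the pilot therefore satisfies $|\hat a|\le1$ and $|\theta(f)-\theta(\hat P)|\le\gamma$. Condition on such a pilot. The coverage probability given all the data is then $(1-\eta)T_0+\eta\pi$.

On $\mathcal E$, property (R2) and Lemma S.3(a) give $|T-T_0|\le\alpha\eta/2+o(1)$. For large $n$, $\pi$ is not clipped there, and the conditional coverage equals
$$
(1-\eta)\,T+\eta\,(1-\alpha).
$$
By (S.5), (S.6) and Lemma S.3(b), $\mathbb ET^2=O(1)$. The Cauchy–Schwarz inequality shows that the complement of $\mathcal E$ contributes a negligible amount. Up to a negligible term, the coverage error is thus $(1-\eta)\{\mathbb ET-(1-\alpha)\}$.

Since the blocks are independent,
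$$
\mathbb ET=\Big(1+\frac{v'\nabla}{M}\Big)^MG_{\hat a}(0)=\sum_{k=0}^M\binom Mk M^{-k}\,\frac{d^k}{dt^k}G_{\hat a}(tv)\Big|_{t=0}.
$$
By (R2), the term $k=0$ equals $1-\alpha$, and the terms with $1\le k<2j$ vanish. Since $|\varphi_{\hat a}^*|\le2$ and the $k$-th Hermite polynomial has $L^2$ norm $\sqrt{k!}$, the $k$-th derivative is at most $2\sqrt{k!}\,|v|^k$ in absolute value. Therefore
$$
|\mathbb ET-(1-\alpha)|\le2\sum_{k\ge2j}\frac{|v|^k}{\sqrt{k!}}=O\big((\Delta_n(F)+\tau_n)^{2j}\big).
$$
Negligible terms are $o(\tau_n^{2j})$. So for each $\eta$ there is $n_\eta$ beyond which the bound of Theorem 3 holds for all $F\in\mathscr F$, and the $o(1)$ in (S.7) is at most $\eta$. Let $\eta=\eta_n\to0$ so slowly that $n\ge n_{\eta_n}$. The resulting sequence is honest, which proves Theorem 3.

For Theorem 1(ii), first let $\zeta\le(q-1)\beta$. Taylor's theorem gives $\Delta_n(F)=O(h^{\zeta-\beta}H^\zeta)$ on $\mathscr F_\zeta$. For larger $\zeta$, the bounds on $|\mu|$ and $[\mu]_\zeta$ also bound $[\mu]_{(q-1)\beta}$, so the same estimate holds with $(q-1)\beta$ in place of $\zeta$. Finally, $\tau_n=O(h^{(q-2)\beta}\log^{4q}n)$. ∎

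## S.4. Proofs of Theorem 2 and Corollary 2

The $K_j$ are nondecreasing by definition. Clearly $\omega>0$, and $\omega<\infty$ by (G3). The map $f\mapsto b^\beta f(\cdot/b)$ preserves $\mathcal H_a$, so for every $D>0$,
$$
\sup\{|\theta(f)|:\ a\in\mathcal A,\ f\in\mathcal H_a,\ \|f\|\le D\}=\omega D^{2r}. \tag{S.8}
$$

**Lower bound.** If $J$ is $a$-honest and $f\in\mathcal H_a$, then
$$
\mathbb Q_f[\,|J|\ge|\theta(f)|\,]\ge\mathbb Q_f[0\in J]-\alpha. \tag{S.9}
$$
Taking $f\in\mathcal H_0$ with $\theta(f)\ne0$ and $\|f\|<1-2\alpha$, and using (G1), gives $K_0>0$.

Now let $J$ be flat of order $2j$, with $j\ge1$, and put $g(t)=\mathbb Q_{tf/\|f\|}[0\in J]-(1-\alpha)$. This is the convolution of the standard normal density with a function bounded by one. So $g$ is entire and $|g(t)|\le e^{(\operatorname{Im}t)^2/2}$, which gives $|g(t)e^{t^2/4}|\le e^{|t|^2/4}$. Apply the maximum principle to $g(t)e^{t^2/4}t^{-2j}$ on the disc $|t|\le2\sqrt j$. It yields
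$$
\big|\mathbb Q_f[0\in J]-(1-\alpha)\big|\le(xe^{1-x})^j\qquad\text{whenever }\|f\|^2\le4jx,\ \ 0<x<1. \tag{S.10}
$$
For fixed $x$ and large $j$, the right side is below $1-2\alpha$. Then (S.8) and (S.9) give $K_j\ge\omega(4jx)^r$. Letting $x\uparrow1$ shows that $\liminf_jK_j/(4j)^r\ge\omega$.

**Upper bound.** Fix $\epsilon\in(0,1)$ and $a\in\mathcal A$, and put $D^2=4j(1+2\epsilon)/(1-\epsilon)$. By (S.8), the two convex sets $\{f\in\mathcal H_a:\pm\theta(f)>\omega D^{2r}\}$ lie at distance at least $D$ from $0$. So there are unit vectors $e_\pm$ with $\langle e_\pm,f\rangle\ge D$ on the respective sets. Let $\Pi$ be the projection onto a plane that contains both vectors.

Split $Z$ into three independent observations with precisions $\epsilon$, $(1-\epsilon)/2$ and $(1-\epsilon)/2$. By (G3), the first yields an interval $R$ of a fixed length $\ell_0$, independent of $j$ and $a$, with coverage at least $1-\alpha/4$ on $\mathcal H_a$. The other two yield independent vectors $z^1,z^2\sim N(\sqrt{(1-\epsilon)/2}\;\Pi f,\ \mathbf I)$ in $\mathbb R^2$.

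Take $\psi$, $\rho$ and $\delta_j$ from Lemma S.2(b) with $k=j$, and set
$$
\xi=\frac{(\psi-\rho)(z^1)\,(\psi-\rho)(z^2)}{(1+\delta_j)^2}\in[-\delta_j,1].
$$
Then $\mathbb E_f\xi$ is a square, so it is nonnegative, and $\mathbb E_{tf}\xi=O(t^{2j})$. If $f\in\mathcal H_a$ and $|\theta(f)|>\omega D^{2r}$, the mean of each $z^i$ has squared norm at least $2j(1+2\epsilon)$. In that case $\mathbb E_f\xi\ge1-\alpha/4$ for all $j\ge j_0(\epsilon,\alpha)$. We also take $j_0$ so large that $\delta_j\le\alpha$.

Let $K=\omega D^{2r}+2\ell_0$. Toss a coin whose probability of heads is
$$
1-\alpha+\xi\,\big(\mathbf 1\{0\in R\}-1+\alpha\big)\in[0,1].
$$

- On heads, let $J$ be the convex hull of $R\cup\{0\}$ if its length is at most $K$, and $J=\{0\}$ otherwise.
- On tails, let $J=R$ if $0\notin R$. If $0\in R$, let $J$ be $R\cap(0,\infty)$ or $R\cap(-\infty,0)$ with equal probability.

Then $|J|\le K$ and
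$$
\mathbb Q_f[0\in J]=1-\alpha+\mathbb E_f\xi\cdot\big(\mathbb Q_f[0\in R]-1+\alpha\big).
$$
So $J$ is flat of order $2j$, and its coverage is at least $1-\alpha$ at every $f\in\mathcal H_a$ with $\theta(f)=0$. If $\theta(f)\ne0$, a miss requires one of three events.

1. $R$ misses $\theta(f)$. This has probability at most $\alpha/4$.
2. $0\in R$, the coin shows tails, and the wrong side is kept. This has probability at most $\alpha(1-\mathbb E_f\xi)/2\le\alpha/2$.
3. $R$ covers $\theta(f)$, the coin shows heads, and the hull is too long. Then $|\theta(f)|>K-\ell_0$ and $0\notin R$. This has probability at most $1-\mathbb E_f\xi\le\alpha/4$.

Thus $J$ is $a$-honest, and $K_j\le\omega D^{2r}+2\ell_0$ for $j\ge j_0$. In particular every $K_j$ is finite. Letting $j\to\infty$ and then $\epsilon\to0$ proves Theorem 2. ∎

**Proof of Corollary 2.** Choose $K$ with $\sup_F\mathbb P_F[\,|I_n|>K\ell_n]\le(1-2\alpha)/2$ for large $n$. Choose $f\in\mathcal H_0$ with $\theta(f)>K$. Take $j$ so large that (S.10) applies to $f$ with $x=1/2$ and its right side is below $(1-2\alpha)/2$. If the conclusion failed for this $j$, then (S.2), (S.9) and (S.10) would give a limiting rule with $\mathbb Q_f[\,|J|>K]>(1-2\alpha)/2$. This contradicts (S.1). ∎

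## S.5. Lemmas

**Lemma S.1.** *Given $B<\infty$ and $\lambda>1$, there is a smooth $\chi:\mathcal U\to[0,1]$ with bounded support, equal to one near $0$, with the following property. If $|a|\le1$ (with $a=0$ when $s<1$), $[f+w_a]_\beta\le1$ and $|P_f|\le2B$, then $[\chi f+w_a]_\beta\le\lambda$.*

*Proof.* Let $\chi(u)=\chi_0(\kappa\log|u|)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$. For $1\le i\le S+1$, $\chi^{(i)}$ vanishes on $|u|\le1$ and is $O(\kappa|u|^{-i})$ as $\kappa\to0$. For $|u|\ge1$ and $i\le S$, $f^{(i)}(u)=O(|u|^{\beta-i})$, with constants depending on $B$.

If $s=1$, Leibniz's rule gives, almost everywhere,
$$
(\chi f+w_a)^{(S+1)}=\chi\,(f^{(S+1)}+a)+(1-\chi)a+O(\kappa).
$$
This is at most $1+O(\kappa)$ in absolute value.

If $s<1$, write $(\chi f)^{(S)}=\chi f^{(S)}+\mathcal R$. The derivative of $\mathcal R$ is $O(\kappa|u|^{s-1})$, so $\mathcal R$ is $s$-Hölder with constant $O(\kappa)$. For $|u|\le|u'|$, the increment of $\chi f^{(S)}$ between $u$ and $u'$ is at most
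$$
|u-u'|^s+|f^{(S)}(u)|\,|\chi(u')-\chi(u)|\le|u-u'|^s+O(\kappa)\int_{|u|}^{|u'|}t^{s-1}dt\le(1+O(\kappa))\,|u-u'|^s .
$$
In both cases it suffices to take $\kappa$ small. ∎

In the next lemma, $z$ is a centered Gaussian vector with nonsingular covariance. A bounded function $\psi$ is orthogonal to all polynomials of degree below $k$ exactly when $\mathbb E\psi(z+v)=O(|v|^k)$ as $v\to0$.

**Lemma S.2.**

*(a) For bounded $\psi$ there is $\rho$ with $\sup|\rho|\le3^k(\mathbb E\psi(z)^2)^{1/2}$ such that $\psi-\rho$ is orthogonal to all polynomials of degree below $k$.*

*(b) If $z\sim N(0,\mathbf I)$ in $\mathbb R^2$ and $\psi(z)=\mathbf 1\{|z|^2>2(1+\epsilon)k\}$, the same holds with $\sup|\rho|\le\delta_k$, where $\delta_k\to0$ for each fixed $\epsilon>0$.*

*Proof.* By the Hahn–Banach theorem, it suffices to bound $|\mathbb E[\psi Q]|/\mathbb E|Q|$ over polynomials $Q$ of degree below $k$.

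(a) Gaussian hypercontractivity states that $\|Q\|_4\le3^{k/2}\|Q\|_2$ in every dimension (Janson, 1997, Chapter 5). Hölder's inequality gives $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$. Together they give $\|Q\|_2\le3^k\|Q\|_1$. Now apply the Cauchy–Schwarz inequality.

(b) Integrate along lines through the origin. For a unit vector $x$, the function $g(t)=t\,Q(tx)\,e^{-t^2/2}$ lies in the span of the orthonormal Hermite functions $\mathsf h_0,\dots,\mathsf h_k$. These are bounded by one, so
$$
|g(t)|\le\|g\|_{L^1}\sqrt{k+1}\,\Big(\sum_{i\le k}\mathsf h_i(t)^2\Big)^{1/2}.
$$
For $0<w<1$, Mehler's formula gives
$$
\sum_{i\le k}\mathsf h_i(t)^2\le w^{-k}\sum_{i\ge0}w^i\,\mathsf h_i(t)^2=\frac{w^{-k}}{\sqrt{\pi(1-w^2)}}\exp\Big(-\frac{1-w}{1+w}\,t^2\Big).
$$
Fix $w$ so close to one that $\log(1/w)<2(1+\epsilon)(1-w)/(1+w)$. The integral of $|g|$ over $t^2>2(1+\epsilon)k$ is then at most $\delta_k\|g\|_{L^1}$, with $\delta_k$ exponentially small. Averaging over $x$ completes the proof. ∎

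**Lemma S.3.** *Let $0<\lambda_0<\lambda_1$, and let $\phi$ be the $N(0,\lambda_1^2\mathbf I)$ density on $\mathbb R^d$. For $V_1,\dots,V_M\in\mathbb R^d$, put $k_V=\prod_b(1-V_b'\nabla)\,\phi$ and $\Gamma=\sum_bV_bV_b'$.*

*(a) Subject to $\Gamma\preceq\lambda_0^2\mathbf I$, the $L^1$ distance between $k_V$ and the $N(\sum_bV_b,\ \lambda_1^2\mathbf I-\Gamma)$ density tends to zero as $\max_b|V_b|\to0$, uniformly in $M$ and the $V_b$.*

*(b) If the $V_b$ are i.i.d. with $|M\,\mathbb EV_1|\le1$ and $M\,\mathbb E[V_1V_1']\preceq\lambda_0^2\mathbf I$, then $\mathbb E\|k_V\|_{L^1}^2$ is bounded by a constant depending only on $d$, $\lambda_0$ and $\lambda_1$.*

*Proof.* The Fourier transform of $k_V$ is the entire function $e^{-\lambda_1^2t't/2}\prod_b(1+\mathrm i\,t'V_b)$.

(a) The translate $\bar k=k_V(\cdot+\sum_bV_b)$ has transform
$$
e^{-\lambda_1^2t't/2}\prod_b(1+\mathrm i\,t'V_b)\,e^{-\mathrm i t'V_b}.
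$$
For complex $w$ we have $|(1+w)e^{-w}|\le e^{|w|^2/2}$. On $|\operatorname{Im}t|\le1$, the transform is therefore bounded by a constant times $\exp\{-(\lambda_1^2-\lambda_0^2)|\operatorname{Re}t|^2/2\}$. Shifting the inversion contour to $\operatorname{Im}t=-z/|z|$ gives $|\bar k(z)|=O(e^{-|z|})$.

Take any sequence with $\max_b|V_b|\to0$ and $\Gamma\to\Gamma_0$. The product converges pointwise to $e^{t'\Gamma_0t/2}$. By dominated convergence, first in $t$ and then in $z$, $\bar k$ converges in $L^1$ to the $N(0,\lambda_1^2\mathbf I-\Gamma_0)$ density. Compactness of the set of admissible $\Gamma$ gives uniformity.

(b) For complex $t$, $\mathbb E|1+\mathrm i\,t'V_1|^2\le1+(2|t|+\lambda_0^2|t|^2)/M$. By independence, the product has $L^2(\mathbb P)$ norm at most $\exp(|t|+\lambda_0^2|t|^2/2)$. The same contour shift and Minkowski's inequality give $(\mathbb E\,k_V(z)^2)^{1/2}=O(e^{-|z|})$. Integrating in $z$ and using Minkowski's inequality once more completes the proof. ∎
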